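# Small destructive sets decide the controllability of sparse random networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** A set of nodes is destructive if it is the support of a Laplacian eigenvector. Such a set makes a leader-follower system uncontrollable unless it contains a leader. We show that only small destructive sets matter in the giant component of the random graph $G(n,c/n)$ with fixed $c\ge5$. With probability tending to one, and for all leader sets simultaneously, the system is controllable if and only if the followers contain no destructive set of $O(\log n)$ nodes. The order $\log n$ is optimal. Moreover, a bounded number of random leaders leaves uncontrolled only the modes carried by these small sets, and one random leader does so up to $n^{1-\alpha}$ dimensions, where $\alpha=\alpha(c)>0$. The last two statements hold for every fixed $c>1$ once finitely many eigenvalues are excluded.

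## 1. Introduction

Whether some leaders can steer a network of agents depends only on the communication graph, but the dependence is hard to read from the graph. One would like to trace each loss of controllability to a small group of nodes that can be located and repaired. This paper asks when such groups explain all losses.

The leader-follower problem was posed by Tanner [20]. Symmetries and equitable partitions give sufficient conditions for uncontrollability [18], and the exact condition is that some Laplacian eigenvector vanishes at all leaders [13]. Ji, Chen and Yu [11] proposed to classify the supports of these eigenvectors. They described the destructive sets of two and three nodes and treated all graphs with five nodes. Four nodes already give much more varied structures [12], and complete answers are known for special families such as paths and cycles [7, 17]. For general linear systems, finding the fewest actuated nodes is NP-hard [15].

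For large random networks, input numbers have been studied with generic edge weights [14] or unrestricted input matrices [23]. Dense random graphs are controllable for the adjacency matrix with the all-one input [16], and they have simple Laplacian spectrum [5]. At constant mean degree, however, there are linearly many destructive sets. In that regime, local structures are known to govern the kernel of the adjacency matrix [3, 8, 9], and a similar principle is conjectured for cospectrality [21]. Controllability requires information on the zeros of eigenvectors at all eigenvalues at once.

Such information is obtained here for the giant component of $G(n,c/n)$. For fixed $c\ge5$, the following hold with probability tending to one.

- A bounded number of random leaders controls everything except the modes of destructive sets with $O(\log n)$ nodes. One random leader misses at most $n^{1-\alpha}$ further dimensions (Theorem 1).
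- An arbitrary leader set gives controllability if and only if it meets all these small sets (Theorem 2).
- A minimum leader set can be found in polynomial time, and the dimension controlled by one random leader is determined asymptotically (Corollary 1).

Theorem 1 also covers $1<c<5$, outside a finite set of eigenvalues.

Tracking a corank as a random walk goes back to Costello, Tao and Vu [6]. Starting that walk from a bound given by the local limit is the strategy of [8, 9]. The analysis of the limit tree adapts ideas of Salez [19]. The additional ingredient here is a family of small subgraphs, called bridges, which occur naturally in the random graph and act as nearly generic perturbations of the Laplacian and of its non-principal submatrices.

## 2. Preliminaries

Consider single-integrator agents on a simple undirected graph $X$ with Laplacian $L_X$ and leader set $R$. The followers obey
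$$\dot x=-\mathcal F x-\mathcal R z,\tag{1}$$
where $z$ is the leaders' state and $\mathcal F,\mathcal R$ are the follower-follower and follower-leader blocks of $L_X$. A vector $y$ meets the *eigen-condition* for $\lambda$ at a node $v$ if $(d_v-\lambda)y_v=\sum_{u\sim v}y_u$.

**Proposition 1** (see [11, 13]). *The orthogonal complement of the controllable subspace of (1), extended by zero on $R$, is spanned by the eigenvectors of $L_X$ that vanish on $R$.*

*Proof.* It is the largest $\mathcal F$-invariant subspace annihilated by $\mathcal R^T$, and $\mathcal F$ is symmetric. ∎

**Definition 1.** A *destructive set* is the support of an eigenvector of $L_X$. The *clusters* of a node set $S$ are the connected classes obtained by joining nodes of $S$ at distance at most two in $X$. A set with one cluster is *linked*.

The closed neighborhood of a node meets at most one cluster. Hence, if $y$ meets the eigen-condition at $v$, so does its restriction to any cluster of its support.

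Throughout, $c>1$ is fixed, $G=G(n,c/n)$, and $\mathcal G$ is its largest component. Constants may depend on $c$, and "whp" means with probability tending to one. Three groups of standard facts are used.

- **(F1)** Whp, $G$ has maximum degree at most $\log n$, $\sum_v d_v^2=O(n)$, and any $m\le\varepsilon_0n$ nodes span at most $2m$ edges, provided $\varepsilon_0$ is small. Whp, $\mathcal G$ has linear size and contains linearly many disjoint pairs of leaves with a common neighbor.
- **(F2)** The graph $G$, also with independent node labels, converges locally in probability to the Poisson($c$) Galton–Watson tree [10]. Local limits obey the mass transport principle: under any invariant rule, the root sends and receives the same expected mass [1].
- **(F3)** The Laplacian of a locally finite graph is essentially self-adjoint on finitely supported vectors [22]. Thus local convergence implies weak convergence of the eigenvalue distribution to the expected spectral measure at the root [2].

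The problem is the following: *determine which destructive sets are needed to account for the uncontrollable modes of $\mathcal G$.*

## 3. Destructive nodes in sparse random graphs

### 3.1 Small and large supports

Fix a set $V_1$ of $\lfloor\delta n\rfloor$ nodes, with complement $V_0$. All later changes to the graph take place at $V_1$. The next notion is a variant of the forts used in zero forcing [4], designed to tolerate these changes.

**Definition 2.** Given a constant $D\ge0$, a set $S$ is a *screen* if:

- every node outside $S$ with a neighbor in $S\cap V_0$ has at least two neighbors in $S$;
- every component of $G[S]$ that misses $V_1$ has degree sum at least $D$ in $G$.

Let $B(S)$ be the set of nodes outside $S$ with at least two neighbors in $S$, and let $m(S)=|S\cup B(S)|$.

Unions of screens, clusters of screens, and $V_1$ itself are screens.

**Lemma 1.** *There is a constant $D$, equal to $0$ if $c\ge5$, such that for every sufficiently small $\delta>0$ there are $C,\varepsilon>0$ with the following properties. Let $Z$ be the union of the linked screens with at most $C\log n$ nodes.*

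1. *Whp, $V_1\subseteq Z$ and every cluster of $Z$ has at most $C\log n$ nodes.*
2. *For each $\zeta>0$ there is $k$ such that whp at most $\zeta n$ nodes lie in clusters of $Z$ with more than $k$ nodes.*
3. *Whp, every screen is contained in $Z$ or has at least $\varepsilon n$ nodes outside $Z$.*
4. *Whp, every linked screen $S\subseteq Z$ has $m(S)\le C\log n$, and the edges of $G[S\cup B(S)]$ that meet $S$ form at most one cycle.*

*Proof.* Let $\mathcal E$ be the event in (F1). We first show that, for suitable $\gamma,\varepsilon_0>0$,
$$\mathbb E\Big[\mathbf 1_{\mathcal E}\sum_S e^{\gamma m(S)}\Big]=O(n),\tag{2}$$
where $S$ ranges over linked screens with $m(S)\le\varepsilon_0n$.

Write $B=B(S)$ and $m=m(S)$. Choose a spanning tree of $S\cup B$, rooted in $S$, whose edges all meet $S$ and which contains a spanning tree of each component of $G[S]$. The following requirements concern disjoint sets of node pairs.

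- The $m-1$ tree edges are present.
- Each node of $S\cap V_0$ has no neighbor outside $S\cup B$. This has probability at most $e^{-c(1-\varepsilon_0)}$ per node.
- Each leaf of the tree in $B$ has a second neighbor in $S$. This has probability at most $cm/n\le c\varepsilon_0$ per leaf.

Every non-leaf in $B$ is the parent of the top node of a component of $G[S]$. If $D>0$, there are therefore at most $|S\cap V_1|+4m/D$ such nodes on $\mathcal E$. For $0<\tau\le1$, give weight $\tau$ to each of them, weight $1/\tau$ to each node of $S\cap V_1$, and an additional weight $\tau^{-4/D}$ to every node. The product of the weights is at least one.

Put $\xi=e^\gamma\tau^{-4/D}$. When $D=0$, put $\tau=1$ and $\xi=e^\gamma$. The usual recursion for labelled rooted trees bounds the left side of (2) by $an/c$ whenever $a,b>0$ satisfy
$$\xi c\big(\delta/\tau+e^{-c(1-\varepsilon_0)}\big)e^{a+b}\le a,\qquad \xi c\big(\tau(e^a-1)+c\varepsilon_0\big)\le b.\tag{3}$$
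Here $a$ and $b$ bound the total weights of branches rooted in $S$ and in $B$.

If $c\ge5$, take $a=\log(1+1/c)$ and $b$ slightly larger than $1$. Since
$$(c+1)e^{1-c}<1/(c+1)<a,$$
condition (3) holds for small $\gamma,\varepsilon_0,\delta$. For general $c>1$, take $a=1$ and $b>0$ with $ce^{1-c+b}<1$. Then take $\tau,\varepsilon_0$ small, $D$ large, and $\gamma,\delta$ small. This proves (2).

On $\mathcal E$, Cauchy–Schwarz shows that a set $S$ has $O(\sqrt{n|S|})$ neighbors. So $|S|\le\varepsilon_1n$ implies $m(S)\le\varepsilon_0n$ for a suitable $\varepsilon_1>0$. Require $\delta\le\varepsilon_1$. By (2), for large $C$, whp
$$m(S)\le C\log n\quad\text{for all linked screens with }|S|\le\varepsilon_1n.\tag{4}$$
Requiring two edges beyond the spanning tree gains a factor $O(m^4/n^2)$ in the count above. This proves assertion 4.

Now add the screens forming $Z$ one at a time. If the existing clusters have at most $C\log n$ nodes, the next merged cluster has $O(\log^4n)$ nodes, hence at most $C\log n$ by (4). Applying (4) also to the clusters of $V_1$ proves assertion 1.

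By (2), the expected fraction of nodes in linked screens of size in $(k,\varepsilon_1n]$ is $O(ke^{-\gamma k})$ on $\mathcal E$. For sizes in $(k,k']$, this fraction converges in probability to a constant by (F2). Sizes above $k'$ are handled by Markov's inequality, letting $k'\to\infty$. This proves assertion 2.

Finally, let $S\not\subseteq Z$ be a screen. By (4), some cluster $Q$ of $S\cup Z$ has more than $\varepsilon_1n$ nodes. It consists of nodes of $S\setminus Z$ and of clusters of $Z$ within distance two of them. Suppose $|S\setminus Z|<\varepsilon n$. Then only $O(\varepsilon^{1/4}n)$ nodes are within that distance. Assertion 2 with $\zeta=\varepsilon_1/2$ gives $|Q|\le O(k\varepsilon^{1/4}n)+\varepsilon_1n/2$, a contradiction for small $\varepsilon$. ∎

Fix these constants, with $c^2\delta\le0.01$. Let $\Sigma$ be the set of eigenvalues of all principal Laplacian submatrices, in any graph, indexed by a connected set of degree sum less than $D$. This set is finite, and empty if $c\ge5$. For $c<5$ it will be enlarged once, in Lemma 7.

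**Definition 3.** A vector is *local* if every cluster of its support has at most $C\log n$ nodes. Let $X$ be a graph on $V_0$ and some nodes of $V_1$. A *solution* on $X$ is a vector that meets the eigen-condition at all nodes of $V_0$ for some $\lambda\notin\Sigma$. The graph $X$ is *split* if there is $W\subseteq V_0$ such that local solutions vanish on $W$, while every other solution has at least $\varepsilon n$ nonzero entries in $W$.

On a split graph, the local solutions for a given $\lambda$ form a linear space.

**Lemma 2.** *Whp, every induced subgraph of $G$ that contains $V_0$ is split, with $W=V_0\setminus Z$.*

*Proof.* Let $y$ be a solution and $S=\operatorname{supp}y\cup V_1$. The eigen-condition gives the first property of a screen. On a component of $G[S]$ missing $V_1$, the vector $y$ is an eigenvector of the corresponding submatrix of $L_G$. Since $\lambda\notin\Sigma$, the second property follows.

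By Lemma 1, either $y$ is supported in $Z$, and is then local, or it has $\varepsilon n$ nonzero entries outside $Z$. If $y$ is local, apply this alternative to each cluster of its support. ∎

### 3.2 Combs and bridges

Every nonzero Laplacian eigenvalue is an algebraic integer whose conjugates are all positive. The eigenvalue $1$ needs a separate construction, so there are two cases.

- **Case I.** A *leg* is a single node, and $\Lambda$ is the set of all such algebraic integers outside $\Sigma\cup\{1\}$.
- **Case II.** A *leg* is a path of two nodes, and $\Lambda=\{1\}\setminus\Sigma$.

**Definition 4.** A *comb* of order $k$ with *word* $t\in\{0,3,\dots,45\}^k$ is a path $x_1,x_2,\dots$ with $t_i$ legs hanging at $x_i$ for $i\le k$. The path is continued until the comb has exactly $100k$ nodes. Its *root* is $x_1$.

Attach the root to an outside node $x_0$, and impose the eigen-condition for $\lambda\in\Lambda$ on the comb. The values on the legs are determined by the values $y_i$ at $x_i$, and
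$$y_{i-1}+y_{i+1}=q_iy_i,\qquad q_i=2-\lambda+\kappa t_i\qquad(1\le i\le k).$$
Here $\kappa=\lambda/(\lambda-1)$ in Case I and $\kappa=1$ in Case II. The value at the far end of the path determines all others. So these vectors form a one-dimensional space, and a nonzero one has $(y_0,y_1)\ne(0,0)$. Call $h=y_1/y_0\in\mathbb R\cup\{\infty\}$ the *ratio* of the comb.

**Lemma 3.** *For $\lambda\in\Lambda$ and a uniformly random word, $h$ takes any given value with probability at most $64k2^{-k}$.*

*Proof.* Equality of two ratios is preserved when $\lambda$ is replaced by a conjugate. In Case I some conjugate exceeds $1$, so we may assume $\kappa\ge1$. The sixteen values of $q_i$ are then at least $3$ apart.

Put $\rho_i=y_i/y_{i-1}$. Then
$$\rho_i=1/(q_i-\rho_{i+1}),\qquad \rho_{i+1}=q_i-1/\rho_i.$$
The value $\rho_{k+1}$ depends only on the length of the path, so it has at most $16k$ possible values. Fix one of them, and fix a value for $\rho_1=h$.

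Run the first recursion downward from $\rho_{k+1}$. At each step, $|\rho_i|>1$ has conditional probability at most $1/16$. Run the second recursion upward from $\rho_1$. At each step, $|\rho_i|\le1$ has conditional probability at most $1/16$.

If the word realizes both fixed values, the two sequences agree. One of these two kinds of rare event then occurs for at least half of $i=2,\dots,k$. This has probability at most $2\cdot2^{k-1}16^{-(k-1)/2}=4\cdot2^{-k}$. ∎

**Definition 5.** A *bridge* of order $k$ is a component of $G[V_1]$ that consists of a path $a_1a_2a_3$, with $a_1<a_3$, and a comb of order $k$ attached at each $a_i$. It must have exactly two edges to $V_0$, namely $a_1u$ and $a_3w$. The nodes $u,w$ are its *terminals*. Its *frame* consists of $a_1,a_2,a_3$ and the node sets and roots of the combs. A *random bridge* has a given frame, independent uniform words, and independent uniform terminals in $V_0$.

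Fix some orders, each at most $\log n$. Mark each bridge of these orders independently with probability $\prod(t_i!/45!)$, where the product is over the $3k$ letters of its words.

**Lemma 4.** *Condition on the frames of the marked bridges and on the graph left after deleting them. Then the marked bridges are independent random bridges. There is a constant $C_1\ge1$ such that, for a chosen order $k\le(\log n)/(2C_1)$, whp at least $\frac12ne^{-C_1k}$ bridges of order $k$ are marked.*

*Proof.* Changing the words or terminals of a bridge changes neither the number of edges nor any other bridge. With its node set and root fixed, a comb with word $t$ has $(100k-1)!/\prod t_i!$ labellings. The marking probability cancels this dependence on $t$, which proves the first claim.

Put $b=300k+3$ and $p=c/n$. The expected number of marked bridges of order $k$ is at least
$$\tfrac12(|V_1|-b)^b(45!)^{-3k}p^{b-1}(|V_0|p)^2(1-p)^{bn}\ge ne^{-C_1k}.$$
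Distinct bridges cannot overlap. For two disjoint candidates, the joint probability is at most $(1-p)^{-b^2}=1+o(1)$ times the product of their probabilities. Chebyshev's inequality finishes the proof. ∎

### 3.3 The effect of attaching bridges

Let $R,J\subseteq V(X)\cap V_1$ have equal size. Let $P(z)$ be $L_X-zI$ with the rows in $J$ and the columns in $R$ deleted. The right and left kernels of $P(\lambda)$ have equal dimension, and they are identified with
$$\mathcal K=\{y:\ y_R=0,\text{ eigen-condition outside }J\},$$
$$\mathcal K^*=\{y:\ y_J=0,\text{ eigen-condition outside }R\}.$$

**Definition 6.** Let $\mathcal D\subseteq\mathcal K\cap\mathcal K^*$ be the span of the local $\lambda$-eigenvectors that vanish on $R\cup J$. The *excess* is
$$\nu(X,\lambda)=\dim\mathcal K-\dim\mathcal D.$$
A number $\lambda\in\Lambda$ is *admissible* if $X$ is split and every local vector in $\mathcal K$ or $\mathcal K^*$ belongs to $\mathcal D$.

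Unless $R,J$ are specified, they are empty. In that case the excess is the codimension of the span of the local eigenvectors in the eigenspace, and every $\lambda\in\Lambda$ is admissible on a split graph.

**Lemma 5.** *Let $\lambda$ be admissible, with excess $\nu$. Attach a random bridge of order $k$, and let $\nu'$ be the new excess. Put $\sigma=\sigma(k)=400k2^{-k}$. Then $\nu'\le\nu+5$ and $\mathbb P(\nu'>\nu)\le\sigma$. If $\nu\ge1$, then $\mathbb P(\nu'<\nu)\ge\varepsilon^2-\sigma$.*

*Proof.* Primes refer to the new graph. Extension by zero gives
$$\mathcal D'\supseteq\{y\in\mathcal D:y_u=y_w=0\}.\tag{5}$$
Three linear conditions force a vector of $\mathcal K'$ to vanish on the combs. It then vanishes on the whole bridge and its terminals, and restricts to a vector of $\mathcal K$. Hence $\nu'\le\nu+3+2$.

Condition on $u,w$. When the ratios $h_i$ are finite, eliminating the combs leaves a square matrix whose only random entries are the diagonal entries $s_i=3-\lambda-h_i$ at $a_i$. Its minors are affine in each $s_i$. Apply Lemma 3 to one variable at a time in a largest minor that is not identically zero. With probability at least $1-\sigma$, the ratios are finite and the kernel has the smallest dimension possible over all real $s_1,s_2,s_3$. Assume this event.

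For generic $s_i$, eliminating $a_1,a_2,a_3$ gives the matrix $P(\lambda)+E\Phi E^T$. Here $E=[e_u,e_w]$ and
$$\Phi=I-\left(\begin{pmatrix}s_1&0\\0&s_3\end{pmatrix}-\frac1{s_2}\begin{pmatrix}1&1\\1&1\end{pmatrix}\right)^{-1}.$$
These matrices $\Phi$ are dense among symmetric $2\times2$ matrices. By semicontinuity of rank,
$$\dim\mathcal K'\le\dim\ker\big(P(\lambda)+E\Phi E^T\big)$$
for every symmetric $\Phi$. Replacing $\Phi$ by a small nonzero multiple shows that $\dim\mathcal K-\dim\mathcal K'$ is at least the rank of the form
$$(y^*,y)\longmapsto(y_u^*,y_w^*)\,\Phi\,(y_u,y_w)^T\qquad\text{on }\mathcal K^*\times\mathcal K.\tag{6}$$
For $\Phi=I$, the rank on $\mathcal D\times\mathcal D$ equals the codimension in $\mathcal D$ of the right side of (5). Thus $\nu'\le\nu$.

If $\nu\ge1$, admissibility provides nonlocal vectors $y\in\mathcal K$ and $y^*\in\mathcal K^*$. With probability at least $\varepsilon^2$, both terminals lie in $W$, with $y_u\ne0$ and $y_w^*\ne0$. Then $\mathcal D'\supseteq\mathcal D$, and (6) is nonzero for some symmetric $\Phi$. Hence $\nu'<\nu$. ∎

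Put $\eta=\varepsilon^2/6$. Attach independent random bridges of order $k$ successively. Write $\nu_t(\lambda)$ and $P_t$ for the excess and the matrix after $t$ steps. Let $A_t(\lambda)$ be the event that $\lambda$ is admissible at all times $0,\dots,t$.

**Lemma 6.** *Suppose $\beta\ge2$ and $\sigma\beta^5\le\eta$. Put*
$$Y_t(\lambda)=\beta^{\nu_t(\lambda)}\mathbf 1\{\nu_t(\lambda)\ge1\}\mathbf 1_{A_t(\lambda)}.$$
*Let $\Psi_t=\sum_{\lambda\in\Lambda}Y_t(\lambda)$ if none of $\det P_0,\dots,\det P_t$ is the zero polynomial, and let $\Psi_t=0$ otherwise. If $\nu_0(\lambda)\le\bar\nu$ for all initially admissible $\lambda$, then*
$$\mathbb EY_t(\lambda)\le(1-\eta)^t\beta^{\bar\nu}+\sigma\beta^5/\eta,\tag{7}$$
$$\mathbb E\Psi_t\le n\big((1-\eta)^t\beta^{\bar\nu}+\beta^5/\eta\big).\tag{8}$$

*Proof.* By Lemma 5, one step multiplies a positive $Y_t(\lambda)$ in conditional expectation by at most
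$$1-(\varepsilon^2-\sigma)/2+\sigma\beta^5\le1-\eta.$$
A zero value becomes positive with probability at most $\sigma$, and is then at most $\beta^5$. This gives (7). If $\det P_{t+1}\not\equiv0$, at most $n$ values become positive, so $\mathbb E\Psi_{t+1}\le(1-\eta)\mathbb E\Psi_t+n\beta^5$. Also $\Psi_0\le n\beta^{\bar\nu}$, and (8) follows. ∎

### 3.4 Bounding the excess

Choose a constant $k_0$ with $32\sigma(k_0)\le\eta$, and put $k_1=\lfloor(\log n)/(2C_1)\rfloor$. Bridges of these orders are called *short* and *long*. Choose $\alpha\in(0,1/2)$ such that $\sigma(k_1)\le n^{-2\alpha}$ for large $n$.

By Lemma 4, whp there are at least $\theta n$ marked short bridges, for a constant $\theta>0$, and at least $\sqrt n/2$ marked long ones. From the latter, select uniformly a *first batch* of $\lceil\log^2n\rceil$ bridges and a disjoint *second batch* of $\lceil\log^6n\rceil$ bridges.

Let $H$ be $G$ without the marked short bridges and without the two batches. Given $H$ and the frames, the deleted bridges are independent random bridges. They may therefore be put back in any order.

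**Lemma 7.** *The set $\Sigma$ can be enlarged to a finite set, and kept empty if $c\ge5$, so that whp $\nu(H,\lambda)\le\eta\theta n/2$ for all $\lambda\in\Lambda$.*

*Proof.* Conjugate eigenvalues have equal multiplicities, and whp $\operatorname{tr}L_H\le2cn$. So an eigenvalue of algebraic degree above $D'$, or with a conjugate above $D'$, has multiplicity at most $2cn/D'$. Only finitely many members of $\Lambda$ have neither property. Taking $D'$ large settles the case $c<5$.

Let $c\ge5$, and count the deleted nodes as isolated nodes. By (F2), $H$ converges locally to a rooted tree $(T,o)$. To obtain it, give each node of the Poisson tree class $1$ with probability $\delta$ and class $0$ otherwise, delete the marked short bridges, and keep the root's component.

Put $c_0=c(1-\delta)\ge4.99$. The branches below a class-$0$ node form a Poisson process. Those with a class-$0$ root have total intensity $c_0$ and are distributed in this same way. The others have total intensity at most $c\delta$.

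Fix a real $\lambda$, and let $\Pi$ be the projection onto the $\lambda$-eigenspace in $\ell^2(T)$. We show that $\Pi e_o$ has finite support almost surely.

*Step 1: types of branches.* For $v\ne o$ with parent $v^-$, consider the $\ell^2$ vectors on the branch at $v$, together with $v^-$, that meet the eigen-condition on the branch. By (F3), any two satisfy $f(v^-)g(v)=g(v^-)f(v)$. So the pairs $(f(v^-),f(v))$ span at most a line.

Call $v$ a *pole*, a *zero*, or *active* if this line is spanned by $(0,1)$, by $(1,0)$, or by $(1,h_v)$ with $h_v\ne0$, respectively. Put $h_v=0$ for a zero. The eigen-condition at $v$ gives two rules.

- A node is a zero if and only if one of its children is a pole.
- A node is a pole or active if and only if all its children are zeros or active. It is then a pole exactly when $d_v-\lambda=\sum_wh_w$, summed over its children.

The *height* of a pole or active node is the supremum of the lengths of paths descending from it through active nodes.

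*Step 2: finite components.* Let $S=\{v:\Pi e_v\ne0\}$. By Step 1, the vectors $\Pi e_v$ are proportional along each connected component $Q$ of $T[S]$. Hence $\sum_{v\in Q}\|\Pi e_v\|^2\le1$.

Let each node of $Q$ send mass $\|\Pi e_v\|^2$ to each $v\in Q$. Every node sends at most $1$, so (F2) shows that all these components are finite almost surely. This is the Laplacian form of a fact proved in [19].

A class-$0$ pole has finite height almost surely. Otherwise, with positive probability the root would have exactly two children, both poles of infinite height. The difference of their vectors would be an eigenvector, and $T[S]$ would have an infinite component.

*Step 3: probabilities of the types.* For a branch with a class-$0$ root, let $x$ and $q$ be the probabilities of a pole and of a zero. Let $r$ be the probability of a pole or active node of finite height. Then
$$x\le r,\qquad q\le1-e^{-c_0x-c\delta}.\tag{9}$$

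Let $\pi$ be the largest point mass of the Poisson($c_0q$) law. Each class-$0$ child that is a zero adds $1$ to $d_v$ and nothing to $\sum_w h_w$. The number of these children is independent of all other children. Given the others, a pole therefore has probability at most $\pi$, and $x\le\pi r$.

Let $b_j$ be the probability of an active node of finite height at least $j$. The same argument gives
$$b_0\ge(1-\pi)r,\qquad b_{j+1}\ge(1-\pi)r(1-e^{-c_0b_j}).$$
If $\pi<1$, the $b_j$ are positive and decrease to zero. This forces $(1-\pi)c_0r\le1$, and hence $c_0x\le\pi/(1-\pi)$.

The largest point mass of a Poisson law is nonincreasing in its mean. If $q\ge0.36$, then $\pi\le1.79e^{-1.79}<0.3$, and (9) gives $q\le1-e^{-0.431}<0.36$. This contradiction shows that $q<0.36$.

Let $r_j$ be the part of $r$ with height less than $j$. Then $r_0=0$ and $r_{j+1}\le e^{-c_0(1-q-r_j)}$. By induction,
$$c_0e^{-c_0(1-q)}\le\omega e^{-\omega}\quad\Longrightarrow\quad c_0r\le\omega.$$
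Since $4.99e^{-0.64\cdot4.99}<0.27e^{-0.27}$, we get $c_0r\le0.27$. Then (9) gives $q<0.25$. Since $4.99e^{-0.75\cdot4.99}<0.14e^{-0.14}$, we get $c_0r\le0.14$, and so $r\le e^{0.15-0.75c}$. Consequently, for all $c\ge5$,
$$(1+c)(c_0r+c\delta)\le30e^{-3.6}+0.012<1.\tag{10}$$

*Step 4: finite support.* Suppose $f=\Pi e_o\ne0$. It has least norm among eigenvectors with its value at $o$, so its support is linked. If the support is infinite, there is a ray from $o$ on which $f$ never vanishes twice in succession.

At a class-$0$ node of this ray where $f\ne0$, all children off the ray are zeros or active of finite height, by Step 2. For a specified path these events are independent, each of probability $r$. Consecutive support nodes on the ray are adjacent or have one node between them. Thus the expected number of possible initial segments with $j$ support nodes after $o$ is at most the $j$th power of the left side of (10). Almost surely there is no such ray.

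*Step 5: return to $H$.* Let $\mu$ be the expected spectral measure of $(T,o)$. The dimension of $\mathcal D$ is the trace of its orthogonal projection. It is therefore at least $\sum_v\max y_v^2$, where $y$ ranges over unit $\lambda$-eigenvectors supported on at most $k$ nodes within distance $k$ of $v$, and an empty maximum is zero. Apply (F2), let $k\to\infty$, and use Step 4. This gives
$$\dim\mathcal D\ge\big(\mu(\{\lambda\})-o(1)\big)n\quad\text{whp}.\tag{11}$$

Given $\zeta>0$, cover $[0,\infty)$ by finitely many closed intervals, each of $\mu$-mass at most $\zeta$ after one point is removed. Apply (11) at these points, and use (F3) to bound the number of eigenvalues in each interval. Whp every excess is at most $2\zeta n$. ∎

Let $H_1$ be $H$ with the short bridges put back. Lemmas 2 and 7, and (8) with $\beta=2$, show that whp $H_1$ is split and
$$\nu(H_1,\lambda)\le2\log_2n\qquad\text{for all }\lambda\in\Lambda.\tag{12}$$
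Condition on such an $H_1$.

A *base* is a graph obtained from $H_1$ by putting back some bridges of the first batch, possibly with some combs cut down to their roots. Let $X$ be a base and $J$ the set of roots of its cut combs. Let $R\subseteq V(H_1)\cap V_1$, with $|R|=|J|$ bounded. Assume that these data are independent of the words and terminals of the second batch.

Attach the second batch to $X$ one bridge at a time, and call the result $X^+$. Call $\lambda$ *stable* if it is admissible at every stage.

In Case I, fix an integer $\lambda_*\in\Lambda$ that is not a root of any nonzero minor of $L_{X'}-zI$, for any graph $X'$ with at most $n$ nodes. The excess at $\lambda_*$ is zero exactly when $\det P\not\equiv0$. Put $M=\lceil5+10/\alpha\rceil$.

**Lemma 8.** *Condition on $X,R,J$.*

1. *For each $\lambda\in\Lambda$, the probability that $\lambda$ is stable and $\nu(X^+,\lambda)\ge1$ is $O(n^{-\alpha})$.*
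2. *In Case I, the following holds outside an event of probability $O(n^{-\alpha})$. If $\lambda_*$ is stable, then $\det P\not\equiv0$ for $X^+$, and $\nu(X^+,\lambda)\le M$ for every stable $\lambda$.*

*Proof.* The base has $O(\log^3n)$ nodes outside $H_1$. Vectors of $\mathcal K$ that vanish on these nodes and on the terminals lie in the eigenspace of $H_1$. Local eigenvectors of $H_1$ that vanish on $R$ and on the terminals belong to $\mathcal D$. By (12), the initial excess is $O(\log^3n)$, uniformly in $\lambda$.

Put $t_0=\lceil\log^4n\rceil$. For $t\ge t_0$, inequality (7) with $\beta=2$ gives
$$\mathbb P\big(A_t(\lambda),\ \nu_t(\lambda)\ge1\big)=O(n^{-2\alpha}).$$
This proves assertion 1. Now sum over $t$ at $\lambda=\lambda_*$. Outside probability $O(n^{-\alpha})$, stability of $\lambda_*$ implies $\det P_t\not\equiv0$ for all $t\ge t_0$.

On $A_{t_0}(\lambda)$, Lemma 5 gives $\nu_{t_0}(\lambda)=O(\log^4n)$. Apply (8) from time $t_0$ with $\beta=n^{\alpha/5}$. At least $\frac12\log^6n$ steps remain, so the final value of $\Psi$ has expectation $O(n^{1+\alpha})$. An excess above $M$ would contribute at least $n^{2+\alpha}$. Markov's inequality proves assertion 2. ∎

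### 3.5 Controllability with few leaders

Put $\ell=M+\lceil1/\alpha\rceil$, using the constants of Case I. From now on, $\Sigma$ includes the exceptional values of both cases.

**Theorem 1.** *For every fixed $c>1$ there are positive constants $C,\alpha,M,\ell$ and a finite set $\Sigma$, empty if $c\ge5$, such that the following hold whp. Only eigenvectors of $L_{\mathcal G}$ with eigenvalues outside $\Sigma$ are considered.*

1. *If $\ell$ leaders are chosen uniformly from $\mathcal G$, every eigenvector vanishing at the leaders is local. It is thus a sum of eigenvectors that vanish at the leaders and have at most $C\log n$ nonzero entries each.*
2. *If one leader is chosen uniformly from $\mathcal G$, the span of the local eigenvectors vanishing at it has codimension at most $n^{1-\alpha}$ in the span of all eigenvectors vanishing at it.*
3. *In each eigenspace, the span of the local eigenvectors has codimension at most $M$.*

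*Proof.* The eigenvalue $0$ of $\mathcal G$ is simple and its eigenvector has no zero entry. If $1\notin\Sigma$, apply Lemma 8(1) in Case II, with the whole first batch in the base and $R=J=\emptyset$. Whp every eigenvector for $1$ is local. It remains to treat Case I, where the same choice in Lemma 8(2) proves assertion 3.

*Step 1: whp every nonlocal eigenvector is nonzero on at least $\ell$ bridges of the first batch.* Fix a set $I$ of fewer than $\ell$ of these bridges. Let $G_I$ be $H_1$ together with $I$ and the second batch. There are only $\log^{O(1)}n$ choices of $I$. By Lemmas 2 and 8, whp all $G_I$ are split and have all excesses at most $M$.

Suppose a nonlocal eigenvector of $G$ vanishes on the first-batch bridges outside $I$. It then vanishes at their terminals and restricts to a nonlocal eigenvector of $G_I$. Given $G_I$, these terminals are independent and uniform.

For a fixed eigenvalue of $G_I$, impose these zeros successively. The eigenspace restricted to $W$ has dimension at most $M$. While this dimension is positive, each new zero lowers it with probability at least $\varepsilon$. A nonlocal vector therefore survives with probability $e^{-\Omega(\log^2n)}$. A union bound over $I$ and the eigenvalues completes the step.

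Note that an eigenvector that is nonzero on a bridge is nonzero on one of its combs.

*Step 2: placing the leaders.* Choose $R$ as a uniform $\ell$-subset of $V_1$, independently of everything else. It suffices to show that the event "$R\subseteq V(\mathcal G)$ and assertion 1 fails" has probability $o(1)$. Indeed, the nodes of $G$ are exchangeable and $\mathcal G$ has linear size whp.

Each bridge lies in one cluster of $Z$. Clusters have $O(\log n)$ nodes, and the batches were selected from at least $\sqrt n/2$ bridges. Hence whp

$(*)$ the leaders and the bridges of both batches lie in pairwise different clusters of $Z$.

Let $J$ consist of $\ell$ comb roots from different first-batch bridges. There are $\log^{O(1)}n$ choices. Let $X_J$ be the base containing the whole first batch, with the combs at $J$ cut down. Then $X_J^+$ is $G$ with just these combs cut down.

*Step 3: few eigenvalues are unstable.* Let $\Lambda_J$ be the set of $\lambda\in\Lambda$ with the following property. For some $v\in R\cup J$, there is a nonzero local vector on $X_J$ whose support is linked and within distance one of $v$, and which meets the eigen-condition except possibly at $v$. This set is determined before the second batch is attached.

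Assume the conclusions of Lemmas 1 and 2, condition $(*)$, and $R\cup J\subseteq V(\mathcal G)$. We claim that
$$|\Lambda_J|\le2\ell C\log n,\qquad\lambda_*\notin\Lambda_J,\qquad\text{every }\lambda\in\Lambda\setminus\Lambda_J\text{ is stable}.\tag{13}$$

Let $Q$ be the part in $X_J$ of the $Z$-cluster of $v$. By Lemma 2, a vector as above is supported in $Q$. It lies in the kernel of the submatrix of $L_{X_J}-\lambda I$ with columns $Q$ and all rows except $v$.

At $\lambda_*$, a kernel vector would be a multiple of $(L_{X_J}-\lambda_*I)^{-1}e_v$. This vector is nonzero throughout the component of $v$. Indeed, each relevant resolvent entry is a nonzero rational function, because $(L_{X_J}^d)_{uv}\ne0$ when $d$ is the distance from $u$ to $v$.

That component is not contained in $Q$. Otherwise $(*)$ would make the component of $v$ in $G$ part of a single $Z$-cluster, although $v\in\mathcal G$. So the submatrix has full column rank at $\lambda_*$, and it loses rank for at most $|Q|$ values of $\lambda$. This proves the first two claims in (13).

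For the third, take a local vector in $\mathcal K$ or $\mathcal K^*$ at any stage, and restrict it to one cluster of its support. This cluster lies in $Z$. Suppose its closed neighborhood contains some $v\in R\cup J$. By $(*)$, that neighborhood contains no other node of $R\cup J$ and no node of the second batch. The restricted vector then witnesses $\lambda\in\Lambda_J$. So if $\lambda\notin\Lambda_J$, every such restriction is an eigenvector vanishing on $R\cup J$. This proves (13).

Take the union of those $\Lambda_J$ that have at most $2\ell C\log n$ elements. It has $\log^{O(1)}n$ elements and is determined before the second batch. Apply Lemma 8(1) to the uncut base with no rows or columns deleted. Whp, no member of this union has a nonlocal eigenvector in $G$.

*Step 4: restoring the combs.* Suppose $R\subseteq V(\mathcal G)$ and a nonlocal eigenvector $y$ of $\mathcal G$ vanishes on $R$. By Step 1, it is nonzero on every comb of some set $J$ as above. By Step 3, both its eigenvalue $\lambda$ and $\lambda_*$ are stable for $X_J,R,J$. By Lemma 8(2), we may assume that $\det P\not\equiv0$ for $X_J^+$ and that $\nu(X_J^+,\lambda)\le M$.

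The restriction of $y$ belongs to $\mathcal K$. So $\lambda$ is one of at most $n$ roots of $\det P$, and these roots do not depend on the words of the cut combs.

Condition on $X_J^+$ and $R$, and fix such a root $\lambda$. For $j\in J$, let $j^-$ be its only neighbor in $X_J^+$. Vectors of $\mathcal D$ vanish at $j$, and hence at $j^-$. Thus the tuples
$$\big((f_{j^-},f_j)\big)_{j\in J},\qquad f\in\mathcal K,$$
form a space of dimension at most $M$.

Restoring the comb at $j$ confines the $j$th pair to a random line. The tuple of $y$ survives all $\ell$ restrictions and has all its pairs nonzero. At each restriction, therefore, either the dimension falls, or the current space projects exactly onto the random line.

By Lemma 3, the second alternative has conditional probability at most $n^{-2\alpha}$. It must occur at least $\ell-M$ times, which has probability at most
$$2^\ell n^{-2\alpha(\ell-M)}\le2^\ell n^{-2}.$$
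A union bound over $\lambda$ and $J$ proves assertion 1.

*Step 5: one leader.* Choose a single leader $v$ as in Step 2. For a first-batch comb root $j$, take $R=\{v\}$ and $J=\{j\}$, and cut that comb down. If $v$ and $j$ lie in the same component, then $\det P$ is a nonzero cofactor up to sign. It has at most $n$ roots.

At each root, all $f,g\in\mathcal K$ meet the eigen-condition outside $j$. Symmetry of the Laplacian gives $f_{j^-}g_j=g_{j^-}f_j$, so these pairs span at most a line. An eigenvector vanishing at $v$ can be nonzero on the restored comb only if the comb prescribes this line. That has probability at most $n^{-2\alpha}$.

The expected number of pairs $(j,\lambda)$ with such a coincidence is $O(n^{1-2\alpha}\log^2n)$. If $v\in\mathcal G$, Step 1 shows that every nonlocal eigenvector of $\mathcal G$ vanishing at $v$ produces one. Each eigenvalue contributes at most $M$ to the codimension. Markov's inequality proves assertion 2. ∎

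### 3.6 A characterization for all leader sets

**Theorem 2.** *Fix $c\ge5$. There is a constant $C$ such that whp the following holds simultaneously for all leader sets $R\subseteq V(\mathcal G)$. System (1) on $\mathcal G$ is controllable if and only if the follower set contains no destructive set with at most $C\log n$ nodes. It suffices to consider destructive sets whose incident edges form a tree or a connected graph with one cycle.*

*Proof.* (*Necessity*) This follows from Proposition 1.

(*Sufficiency*) Call an $\ell$-subset of $V(\mathcal G)$ good if every eigenvector vanishing on it is local. By Theorem 1 and Markov's inequality, whp all but an $o(1)$ fraction of these subsets are good.

Two leaves with a common neighbor form a destructive set, which is a case of the double destructive nodes of [11]. By (F1), a leader set $R$ meeting all small destructive sets has linear size. It therefore contains a good subset.

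If the system were uncontrollable, some eigenvector would vanish on $R$, and it would be local. A cluster of its support would be a destructive set of at most $C\log n$ followers, a contradiction. Such a cluster is a linked screen, and all its outside neighbors belong to $B(S)$. The last statement now follows from Lemma 1(4). ∎

**Example 1.** The order $\log n$ in Theorem 2 cannot be reduced. Put $k=\lfloor\gamma'\log n\rfloor$ with $\gamma'>0$ small. Consider components of $G[V_1]$ that are paths of $2k+1$ nodes, joined to $V_0$ only by one edge at the middle node. The count in Lemma 4 shows that whp there are polynomially many. Their attachment nodes are independent and uniform, so whp one of them lies in $\mathcal G$.

Let the two arms of this path be the only followers. An eigenvector of the Laplacian block of one arm, copied with the opposite sign onto the other, makes the system uncontrollable. An eigenvector that is nonzero on an arm has no two consecutive zeros there. Hence every destructive set of followers has at least $\lfloor k/2\rfloor$ nodes.

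**Corollary 1.** *Fix $c\ge5$.*

1. *There is an algorithm that whp finds a minimum controlling leader set of $\mathcal G$ in time polynomial in $n$.*
2. *Let $\mu_c$ be the limiting Laplacian eigenvalue distribution of $G$. With one uniformly chosen leader in $\mathcal G$, the dimension of the controllable subspace, divided by $n$, converges in probability to*
$$1-\sum_\lambda\mu_c(\{\lambda\})>0.$$

*Proof.* Minimal destructive sets are linked. By Lemma 1(4), each small one lies in a connected set of at most $C\log n$ nodes. The expected number of connected sets of $m$ nodes is at most $n(ec)^m$. So whp all these sets and their subsets can be listed in polynomial time. A Kalman rank test decides whether a subset contains a destructive set.

By Theorem 2, it remains to meet all the small minimal destructive sets with as few nodes as possible. They lie in clusters of $Z$. The problem therefore separates into independent problems on at most $C\log n$ nodes, and exhaustive search proves assertion 1.

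Let $\mathcal U$ be the span of all local eigenvectors of $G$. It is a direct sum over the clusters of $Z$, and whp it contains every vector supported outside $\mathcal G$. By Theorem 1(2), the controllable dimension is $n-\dim\mathcal U+o(n)$.

The proof of (11) also applies when no bridges are deleted. It gives $\dim\mathcal U/n\ge\sum_\lambda\mu_c(\{\lambda\})-o(1)$.

Conversely, fix $\zeta>0$. For large $k$, Lemma 1(2) and (F1) place all but $\zeta n$ dimensions of $\mathcal U$ in clusters whose size and degrees are at most $k$. Their eigenvalues belong to a fixed finite set, so (F3) gives the matching upper bound. Finally, Lemma 1(3), applied to the whole node set, shows that at least $\varepsilon n$ nodes lie outside $Z$. Since $\mathcal U$ vanishes there, the limit is positive. ∎

## 4. Conclusion

In the giant component of a random graph with fixed mean degree at least five, destructive sets of logarithmic size give a necessary and sufficient condition for controllability. With high probability this condition holds for all leader sets at once. Linearly many leaders are needed to meet these sets, while a bounded number of random leaders controls all other modes.

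Two questions are left open. The first is whether one random leader already gives the exact conclusion of Theorem 1(1); the constant $\ell$ obtained here is large and depends on $c$. The second is whether the finite exceptional set can be removed for $1<c<5$.
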